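**LETTER**

Claude

*Autonomous unpublished manuscript*

# Diversity Limit of Variance Correction in Expectation-Propagation Detection

**SUMMARY** Corrected variance messages help expectation propagation (EP) at high signal-to-noise ratio (SNR) in finite-sized systems. This letter determines how much diversity they can provide. We consider uncoded square quadrature amplitude modulation (QAM) over i.i.d. Rayleigh fading with $N\ge8$ transmit and $M\ge N/2+3$ receive antennas. A genie chooses the scalar variance messages, the damping, and the number of iterations. The Onsager coefficient must lie between zero and the larger of its usual value and a constant $\bar\alpha$. For $\bar\alpha<1/2$, the best diversity order is that of zero-forcing, $M-N+1$, if $M\ge N$, and an error floor is unavoidable if $M<N$. The threshold $1/2$ is sharp for 4-QAM and 16-QAM: for $\bar\alpha>1/2$, one fixed schedule with candidate selection attains the full diversity order $M$ when the number of iterations is unrestricted.

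**key words:** *multiple-input multiple-output (MIMO), expectation propagation, variance correction, diversity order, error floor*

## 1. Introduction

Expectation propagation (EP) is a standard approach to multiple-input multiple-output (MIMO) detection [1]. Its version with scalar variance messages is also known as orthogonal or vector approximate message-passing [2], [3]. State evolution describes this version exactly in the large system limit [3], [4].

At finite size the variance messages can be inaccurate, which causes error propagation at high signal-to-noise ratio (SNR). Oba and Takeuchi [5] replaced the message entering the denoiser with a residual-based estimator. They proved its consistency in the large system limit and observed a high-SNR gain in simulations. Other remedies tune the initial variance [6], re-estimate the variance inside the denoiser [7], or learn scaling and damping factors [8]. It is natural to ask whether a better correction could change the slope of the error curve, or exclude an error floor in overloaded systems.

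The main idea of this letter is to treat the variance messages as control inputs and to study all the estimates that they can reach. On certain nearly singular channels, we confine these estimates to a convex set inside a wrong decision region. The set plays the role of a trapping set in iterative decoding [9], but it works for all corrections and all iterations simultaneously.

The closest earlier results concern non-iterative receivers. With $N$ transmit and $M\ge N$ receive antennas, zero-forcing (ZF) has diversity order $M-N+1$. So do linear minimum mean-square error receivers at high rates [10] and optimally ordered ZF successive cancellation [11]. Maximum-likelihood (ML) detection has order $M$. For EP, the finite-sample bounds of [12] control the deviation from state evolution as the dimension grows. We are not aware of a previous determination of its diversity order.

This letter makes two main contributions, for square quadrature amplitude modulation (QAM) over i.i.d. Rayleigh fading with $N\ge8$ and $M\ge N/2+3$. The first is a lower bound on the error probability (Theorem 1). Suppose that the Onsager coefficient is non-negative and never exceeds the larger of its usual value and a constant $\bar\alpha<1/2$. Then even a genie cannot obtain a diversity order above $\max\{M-N+1,0\}$. This covers [5], and also an oracle that reports the true instantaneous mean-square error (MSE).

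The second contribution is a construction showing that $1/2$ is the exact threshold for 4-QAM and 16-QAM (Theorem 2). Above it, diversity order $M$ is attainable with unrestricted iterations. We also prove the lower bound for EP with one variance per complex symbol (Theorem 3). That result assumes 16-QAM or higher, large $N$, $M\ge N-1$, and bounded variance inflation.

We write $\mathbf A^+$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an element. The real and imaginary parts of the elements of a vector are called its real components. Real functions act on each real component separately.

## 2. Mathematical Model

The receiver knows $\mathbf A\in\mathbb C^{M\times N}$ and observes

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_M),\tag{1}$$

where $\mathbf A$, $\mathbf x$, and $\mathbf w$ are independent and $\sigma>0$.

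**Assumption 1:** The real components of $\mathbf x$ are independent and uniform on $\{\pm a,\pm3a,\dots,\pm m\}$, where $m=(L-1)a$ and $L\ge2$ is even. The constant $a>0$ gives this $L^2$-QAM unit power.

**Assumption 2:** The elements of $\mathbf A$ are independent $\mathcal{CN}(0,1/M)$ variables.

We fix $M,N,L$ and let $\sigma\to0$. A detector has diversity order $d$ if its error probability is $\sigma^{2d+o(1)}$. The vector and symbol error rates differ by a factor of at most $N$, so either can be used. Let $Q$ denote the nearest-point decision, and define

$$\mathbf B=\mathbf A^{H}\mathbf A,\quad \tilde{\mathbf x}=\mathbf A^+\mathbf y,\quad K=\min\{M,N-1\},\quad d_0=\max\{M-N+1,0\}.$$

## 3. Expectation Propagation

### 3.1 Conventional EP

We use the practical form of EP in [5, Sect. 3.1], with shorter symbols. Module A receives a mean $\mathbf u_t$ and a variance $\nu_t$, starting from $\mathbf u_0=\mathbf 0$. It computes

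$$\mathbf r_t=\mathbf u_t+\gamma_t\mathbf A^{H}\boldsymbol\Xi_t^{-1}(\mathbf y-\mathbf A\mathbf u_t),\tag{2}$$

with $\boldsymbol\Xi_t=\sigma^2\mathbf I+\nu_t\mathbf A\mathbf A^H$ and $\gamma_t^{-1}=N^{-1}\mathrm{Tr}(\boldsymbol\Xi_t^{-1}\mathbf A\mathbf A^H)$. Put $\theta=\sigma^2/\nu_t$. Since $\mathbf A^H\mathbf y=\mathbf B\tilde{\mathbf x}$, we can rewrite (2) as

$$\mathbf r_t=\tilde{\mathbf x}+\mathbf W_\theta(\mathbf u_t-\tilde{\mathbf x}),\qquad \mathbf W_\theta=\mathbf I-\mathbf G_\theta,\qquad \mathbf G_\theta=\frac{N\mathbf B(\theta\mathbf I+\mathbf B)^{-1}}{\mathrm{Tr}\{\mathbf B(\theta\mathbf I+\mathbf B)^{-1}\}}.\tag{3}$$

Module B receives $\mathbf r_t$ and a variance $v_t$. For real $r$, let $\eta_v(r)$ be the mean of $X\in\{\pm a,\dots,\pm m\}$ under weights proportional to $e^{-(r-X)^2/v}$. The extrinsic mean is

$$\tilde{\mathbf u}_{t+1}=\frac{\eta_{v_t}(\mathbf r_t)-\alpha_t\mathbf r_t}{1-\alpha_t}.\tag{4}$$

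The Onsager coefficient $\alpha_t$ is the ratio of the posterior variance message to $v_t$. Its usual value $\hat\alpha_t$, given by [5, Eq. (12)], is the average of $\eta'_{v_t}$ over the $2N$ real components of $\mathbf r_t$. The most probable symbol vector in module B is $Q(\mathbf r_t)$.

Conventional EP takes $\nu_0=1$, $v_t=\gamma_t-\nu_t$, $\alpha_t=\hat\alpha_t$, $\nu_{t+1}=v_t\alpha_t/(1-\alpha_t)$, and $\mathbf u_{t+1}=\tilde{\mathbf u}_{t+1}$.

### 3.2 Variance Correction

We allow all three variance messages to be corrected. We also allow damping over the whole history, as in [13], with non-negative weights.

**Definition 1:** Let $\bar\alpha\in[0,1)$. A run of (3) and (4) is $\bar\alpha$-admissible if, for every $t$,

$$\nu_t>0,\qquad v_t>0,\qquad 0\le\alpha_t\le\max\{\bar\alpha,\hat\alpha_t\},\qquad \alpha_t\neq1,\tag{5}$$

and $\mathbf u_{t+1}$ is a convex combination of $\mathbf 0,\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_{t+1}$. An $\bar\alpha$-admissible detector performs such a run and outputs one of the candidates $Q(\mathbf r_t)$. All its choices may depend on $(\mathbf A,\mathbf x,\mathbf w,\sigma)$.

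The correction in [5] changes only $v_t$, so it is $0$-admissible. The same holds for any other positive estimator of the MSE and for any tuning of $\nu_0$.

## 4. Diversity Order

### 4.1 Preliminaries

The first lemma describes the denoiser near and beyond the outermost signal point, uniformly in the postulated variance.

**Lemma 1:** There is $\alpha_*<1$, depending only on $L$, such that for all $v>0$ and $r\ge m-a/3$,

1. $0\le\eta_v'(r)\le\alpha_*$,
2. $m-\eta_v(r)\ge(a/3)\,\eta_v'(r)^2$,
3. $|\eta_v''(r)|\le6/a$,
4. $r\eta_v'(r)\le3m$.

*Proof:* Write $X=m-2aJ$, $\beta=4a^2/v$, and $\rho=(m-r)/a\le1/3$. The index $J\in\{0,\dots,L-1\}$ has probabilities $p_j\propto e^{-\beta j(j-\rho)}$, and

$$m-\eta_v=2a\,\mathbb EJ,\qquad \eta_v'=2\beta\,\mathrm{Var}\,J,\qquad \eta_v''=-\frac{2\beta^2}{a}\mathbb E(J-\mathbb EJ)^3 .$$

For $j\ge1$ we have $p_{j-1}=p_je^{z_j}$, where $z_j=\beta(2j-1-\rho)\ge2\beta j/3$. Summation by parts gives

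$$\mathbb E[J(e^{z_J}-1)]=\sum_{j=1}^{L-1}j(p_{j-1}-p_j)=1-Lp_{L-1}\le1.\tag{6}$$

The function $h(z)=z/(e^z-1)$ is decreasing, so (6) implies

$$\mathbb E[Jz_J]\le h(2\beta/3)\le1.\tag{7}$$

If $\beta\ge2.9$, then $\eta_v'\le2\beta\mathbb EJ^2\le3h(2\beta/3)<0.99$. If $\beta<2.9$, we use (7) and $h(z)\le1-z/2+z^2/12$ to obtain

$$\eta_v'=\mathbb E[Jz_J]+\beta\,\mathbb EJ\,(1+\rho-2\mathbb EJ)\le h(2\beta/3)+\frac{2\beta}9\le1-\frac{\beta(3-\beta)}{27}.$$

The bound $\eta_v'\le2\beta L^2$ covers $\beta$ near zero. This proves property 1.

The elementary inequality $e^z-1\ge3z^2/2$ for $z\ge0$ turns (6) into $\beta^2\mathbb EJ^3\le3/2$. By the Cauchy–Schwarz inequality, $(\eta_v')^2\le4\beta^2\,\mathbb EJ\,\mathbb EJ^3\le6\,\mathbb EJ$, which is property 2. Property 3 follows from $\mathbb E|J-\mathbb EJ|^3\le2\,\mathbb EJ^3$.

For $r>m$, we have $z_j\ge\beta(r-m)/a$, so (7) gives $\beta(r-m)\mathbb EJ\le a$. Since $\eta_v'\le2\beta(L-1)\mathbb EJ$, we obtain $(r-m)\eta_v'\le2m$. Together with property 1, this proves property 4. $\square$

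The second lemma bounds the probability of the channels that we use as traps.

**Lemma 2:** Fix a signal vector $\mathbf x^\circ$, an orthogonal projection $\mathbf P$ of rank $K$, and $\epsilon>0$. There is $c>0$ such that, for all small $\sigma$, the event

$$\mathbf x=\mathbf x^\circ,\qquad\|\mathbf B-\mathbf P\|\le\epsilon,\qquad\|\tilde{\mathbf x}-\mathbf P\mathbf x^\circ\|\le\epsilon\tag{8}$$

has probability at least $c\sigma^{2d_0}$.

*Proof:* Condition on $\mathbf x=\mathbf x^\circ$. If $M<N$, take $\mathbf A_0$ with orthonormal rows and $\mathbf A_0^H\mathbf A_0=\mathbf P$. The pseudo-inverse is continuous at $\mathbf A_0$. Hence (8) holds for $(\mathbf A,\mathbf w)$ in a fixed neighborhood of $(\mathbf A_0,\mathbf 0)$, whose probability stays bounded away from zero.

If $M\ge N$, take a unitary matrix $\mathbf V$ whose last column $\mathbf n$ spans the kernel of $\mathbf P$. Write $\mathbf A\mathbf V=(\mathbf A_1,\ \mathbf A_1\mathbf h+\mathbf b)$, with $\mathbf b$ orthogonal to the columns of $\mathbf A_1$. For a small $\epsilon'>0$, require that $\mathbf A_1$ be within $\epsilon'$ of a fixed matrix with orthonormal columns, that $\|\mathbf h\|\le\epsilon'$, and that $\sigma\le\|\mathbf b\|\le2\sigma$. Given $\mathbf A_1$, the vectors $\mathbf h$ and $\mathbf b$ are independent Gaussian vectors, and $\mathbf b$ has $d_0$ complex dimensions. These requirements therefore have probability at least a constant times $\sigma^{2d_0}$.

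Solving the least-squares problem gives

$$\mathbf V^H(\tilde{\mathbf x}-\mathbf x^\circ)=\begin{pmatrix}\mathbf A_1^+\mathbf w-\zeta\mathbf h\\ \zeta\end{pmatrix},\qquad\zeta=\frac{\mathbf b^H\mathbf w}{\|\mathbf b\|^2}.$$

Given $\mathbf A$, the variable $\zeta$ is Gaussian with variance in $[1/4,1]$ and is independent of $\mathbf A_1^+\mathbf w$. Thus $|\zeta+\mathbf n^H\mathbf x^\circ|\le\epsilon'$ and $\|\mathbf A_1^+\mathbf w\|\le\epsilon'$ hold with conditional probability bounded away from zero. All these conditions together imply (8) when $\epsilon'$ and $\sigma$ are small. $\square$

### 4.2 Lower Bound

**Theorem 1:** Suppose that $N\ge8$, $M\ge N/2+3$, and $\bar\alpha<1/2$. There is $c>0$ such that, for all small $\sigma$,

$$\Pr\big(Q(\mathbf r_t)\ne\mathbf x\text{ for every $\bar\alpha$-admissible run and every }t\big)\ge c\sigma^{2d_0}.\tag{9}$$

Consequently, every $\bar\alpha$-admissible detector has an error floor if $M<N$. If $M\ge N$, the best diversity order of such detectors is exactly $M-N+1$.

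*Proof:* The assumption on the dimensions is equivalent to $2K\ge N+6$. Let $\mathbf e_1$ be the first standard basis vector, and put

$$\mathbf s=(1+\mathrm i)(1,\dots,1)^T,\qquad \mathbf x^\circ=m\mathbf s-2a(1+\mathrm i)\mathbf e_1,\qquad\bar m=m-2a/N.$$

The vector $\mathbf x^\circ-\bar m\mathbf s$ is orthogonal to $\mathbf s$. We can therefore choose $\mathbf P$ of rank $K$ with $\mathbf P\mathbf s=\mathbf s$ and $\mathbf P\mathbf x^\circ=\bar m\mathbf s$. We show that, on the event (8), every candidate equals $m\mathbf s\neq\mathbf x^\circ$.

Choose $\ell$ with $\max\{\alpha_*,\bar\alpha/(1-\bar\alpha)\}<\ell<1$. Set $C=1+3m/(1-\ell)$ and $R=(2m+C)/(1-\ell)$. Define two bounded convex sets,

$$\begin{aligned}\mathcal R&=\{\bar r\mathbf s+\mathbf e:\ m-a/3+\xi\le\bar r\le R,\ \ \|\mathbf e\|\le\xi\},\\ \mathcal U&=\{f\mathbf s+\mathbf q:\ -\ell R-C\le f\le m+\ell a/3,\ \ \|\mathbf q\|\le\ell\xi\}.\end{aligned}$$

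We choose $\xi>0$ small first and $\epsilon$ small afterwards. All implicit constants below are independent of $\sigma$, $t$, and the messages. The argument pairs a contraction with a non-expansive map, as suggested by the splitting interpretation of EP [14].

We first prove that module B maps $\mathcal R$ into $\mathcal U$. Let $\mathbf r_t=\bar r\mathbf s+\mathbf e\in\mathcal R$, and drop the index $t$. All real components lie in $I=[\bar r-\xi,\bar r+\xi]$, where Lemma 1 applies. In particular, $\alpha<\ell$. The function $F(r)=(\eta_v(r)-\alpha r)/(1-\alpha)$ satisfies $F'\le\eta_v'<\ell$ on $I$. Note also that $0\le\eta_v(\bar r)\le m$. By (5), there are two cases.

If $\alpha\le\bar\alpha$, put $\kappa=\alpha/(1-\alpha)<\ell$. Then $F(r)=(1+\kappa)\eta_v(r)-\kappa r$, so $F'\ge-\ell$ and

$$-\ell R\le F(\bar r)\le m+\kappa(m-\bar r)\le m+\ell a/3.$$

If $\alpha\le\hat\alpha$, property 3 gives $\alpha\le\eta_v'(r)+12\xi/a$ for all $r\in I$. Hence $F'\ge-\ell$ on $I$ for small $\xi$. Replacing $\alpha$ with $\alpha'=\min\{\alpha,\eta_v'(\bar r)\}$ changes $F(\bar r)$ by $O(\xi)$. Property 4 then gives $F(\bar r)\ge-3m/(1-\ell)-O(\xi)\ge-C$. Property 2 gives

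$$F(\bar r)-m=\frac{\alpha'(m-\bar r)-(m-\eta_v(\bar r))}{1-\alpha'}+O(\xi)\le\frac a3\cdot\frac{\alpha'-\alpha'^2}{1-\alpha'}+O(\xi)\le\frac{\ell a}3,$$

because $\alpha'\le\alpha_*<\ell$.

In both cases $F$ is $\ell$-Lipschitz on $I$. Thus $F(\mathbf r)=F(\bar r)\mathbf s+\mathbf q$ with $\|\mathbf q\|\le\ell\xi$, and this vector belongs to $\mathcal U$.

We next prove that module A maps $\mathcal U$ into $\mathcal R$ for every $\theta>0$. The matrix $\mathbf B$ has $K$ eigenvalues within $\epsilon$ of one, and their spectral projection is within $2\epsilon$ of $\mathbf P$. The remaining eigenvalues share one value in $[0,\epsilon]$: they vanish if $M<N$, and there is only one if $M\ge N$. The function $\psi(\lambda)=(\theta+1)\lambda/(\theta+\lambda)$ satisfies $|\psi(\lambda)-1|\le|\lambda-1|$, and its value $\psi_0$ at the small eigenvalue lies in $[0,1]$. Since $\mathbf G_\theta=N\psi(\mathbf B)/\mathrm{Tr}\,\psi(\mathbf B)$, we have, uniformly in $\theta$,

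$$\mathbf W_\theta=\mathbf W^\circ+O(\epsilon),\qquad\mathbf W^\circ=(1-g)\mathbf P+(1-g\psi_0)(\mathbf I-\mathbf P),\qquad g=\frac N{K+(N-K)\psi_0}.$$

Here $1\le g\le N/K<2$ and $0\le g\psi_0\le1$, so $\|\mathbf W^\circ\|\le1$.

For $\mathbf u=f\mathbf s+\mathbf q\in\mathcal U$, Eq. (3) now gives $\mathbf r=\bar r\mathbf s+\mathbf e$ with

$$\bar r=g\bar m-(g-1)f,\qquad\|\mathbf e\|\le\ell\xi+O(\epsilon)\le\xi.$$

We have $\bar r\le2m+\ell R+C=R$. Moreover,

$$m-\bar r=\frac{2ag}N+(g-1)(f-m)\le\frac a3\cdot\frac{6+\ell(N-K)}K\le\frac a3-\frac{(1-\ell)a}{3K},$$

where the last step uses $6+(N-K)\le K$ and $N-K\ge1$. Thus $\mathbf r\in\mathcal R$ if $\xi\le(1-\ell)a/(3K)$.

The set $\mathcal U$ is convex and contains $\mathbf 0$. By induction, $\mathbf u_t\in\mathcal U$ and $\mathbf r_t\in\mathcal R$ in every admissible run. All real components of $\mathbf r_t$ exceed $m-a$, so $Q(\mathbf r_t)=m\mathbf s$. Lemma 2 proves (9).

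Finally, let $M\ge N$. Since $\mathbf r_0\to\tilde{\mathbf x}$ as $\nu_0\to\infty$, the receiver can make $\|\mathbf r_0-\tilde{\mathbf x}\|<a/2$. An error in $Q(\mathbf r_0)$ then requires $\|\mathbf A^+\mathbf w\|\ge a/2$. This has probability $O(\sigma^{2d_0})$, because each $1/[\mathbf B^{-1}]_{ii}$ is a scaled chi-square variable with $2d_0$ degrees of freedom. $\square$

**Remark 1:** Theorem 1 applies to the 16-QAM systems with $(M,N)=(200,220)$ and $(400,440)$ simulated in [5]. The constant $c$ obtained here is extremely small at those sizes, so the theorem is compatible with the gains reported there. The bound (9) also holds for any fading law with a continuous positive density, because Lemma 2 uses only a bounded set of matrices.

### 4.3 Sharpness of the Threshold

When $\alpha_t>1/2$, the update (4) multiplies $\mathbf r_t$ by a number below $-1$. This amplifies the directions that the channel hardly observes. We show that the amplification suffices to steer the estimate along those directions.

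Let $\varrho=1/2$ for $L=2$ and $\varrho=(L-3)/(L-2)$ for $L\ge4$. Put $k_0=\lfloor\varrho N\rfloor$.

**Theorem 2:** Suppose that $\bar\alpha>1/2$ and $(M-k_0)(N-k_0)\ge M$. There is an $\bar\alpha$-admissible schedule of messages and damping weights, independent of $(\mathbf A,\mathbf x,\mathbf w,\sigma)$, such that

$$\Pr\big(Q(\mathbf r_t)\ne\mathbf x\text{ for every }t\big)\le\sigma^{2M-o(1)}.\tag{10}$$

For sufficiently large $T=T(\sigma)$, the detector that minimizes $\|\mathbf y-\mathbf AQ(\mathbf r_t)\|$ over $t\le T$ has diversity order $M$.

*Proof:* List all finite runs with rational parameters and $\alpha_t\in[0,\bar\alpha]$. The schedule performs them one after another, returning to $\mathbf u=\mathbf 0$ by damping before each one. By continuity, it visits every open set that can be reached by a finite run with real parameters and $\alpha_t\in[0,\bar\alpha]$. It therefore suffices to reach the interior of the decision region of $\mathbf x$ with real parameters.

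We first choose $\theta$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf B$, let $\Gamma$ be a large constant, and put $\theta_j=\Gamma^{2j}\sigma^2\log^2(1/\sigma)$. One of the disjoint intervals $(\theta_j/\Gamma,\Gamma\theta_j)$, $0\le j\le N$, contains no eigenvalue. Let $\theta$ be the first such $\theta_j$. We work on the event

$$\lambda_{k_0+1}>\Gamma\theta_N,\qquad\|\mathbf w\|^2\le\theta_0/\Gamma^2.\tag{11}$$

The Wishart eigenvalue density gives $\Pr(\lambda_{k+1}\le z)\le z^{(M-k)(N-k)-o(1)}$ as $z\to0$, for $k<\min\{M,N\}$ [15]. The second condition in (11) fails with probability smaller than any power of $\sigma$. Hence (11) fails with probability at most $\sigma^{2M-o(1)}$.

Let $U$ be spanned by the eigenvectors with eigenvalues at most $\theta/\Gamma$, and let $\boldsymbol\Pi$ be the projection onto $U^\perp$. Put $g=N/\dim U^\perp$, $\mathbf W=\mathbf W_\theta$, and $\mathbf b=\mathbf G_\theta\tilde{\mathbf x}$. By (11), $1\le g\le N/(k_0+1)<1/\varrho\le2$. Using $\sqrt\lambda/(\theta+\lambda)\le1/(2\sqrt\theta)$ for the noise term, we obtain

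$$\mathbf G_\theta=g\boldsymbol\Pi+O(1/\Gamma),\qquad\mathbf b=g\boldsymbol\Pi\mathbf x+O(1/\Gamma).\tag{12}$$

The point $g\mathbf x$ is interior to the decision region of $\mathbf x$. Indeed, the outermost levels move outward, and any inner level moves by at most $(g-1)(L-3)a<a$. There are finitely many pairs $(g,\mathbf x)$. Thus, for large $\Gamma$, the affine space $\mathbf b+U$ meets the interior of that region.

Let $\mathcal S$ be the closure of the set of all $\mathbf r_t$ reachable with $\nu_t=\sigma^2/\theta$ and $\alpha_t\in[0,\bar\alpha]$. It remains to prove that $\mathbf b+U\subset\mathcal S$ almost surely on (11).

The set $\mathcal S$ is convex, because two runs can be performed in succession and then mixed by damping. For $0\le\kappa\le\bar\kappa=\bar\alpha/(1-\bar\alpha)$, it is invariant under

$$T_{v,\kappa}(\mathbf r)=\mathbf b+\mathbf W\{(1+\kappa)\eta_v(\mathbf r)-\kappa\mathbf r\}.$$

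It is also invariant under the limit $T_{\infty,\kappa}(\mathbf r)=\mathbf b-\kappa\mathbf W\mathbf r$.

Since $\bar\kappa>1$, we can fix $\kappa\in(1,\min\{\bar\kappa,2\})$ with $\kappa\{N/(k_0+1)-1\}<1$. By (12), for large $\Gamma$ the Hermitian matrix $\mathbf S=-\kappa\mathbf W$ has eigenvalues in $(-3,-1)$ on $U$ and in $(-1,1)$ on $U^\perp$. The map $\mathbf r\mapsto\{\mathbf r+T_{\infty,\kappa}(\mathbf r)\}/2$ is therefore a contraction of $\mathcal S$. Its fixed point $\mathbf r^*=(\mathbf I-\mathbf S)^{-1}\mathbf b$ belongs to $\mathcal S$.

The set $\mathcal D=\mathcal S-\mathbf r^*$ is closed and convex, contains $\mathbf 0$, and satisfies $\mathbf S\mathcal D\subset\mathcal D$. Let $\mathcal L=\{\mathbf z:\mathbb R\mathbf z\subset\mathcal D\}$. This is a real subspace, and $\mathcal D+\mathcal L=\mathcal D$. We claim that

$$(\mathbf I-\boldsymbol\Pi)\mathcal D\subset\mathcal L.\tag{13}$$

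The argument uses alternating signs, as in controllability with one-sided inputs [16]. Take $\mathbf z\in\mathcal D$, and treat its components $\mathbf z_\mu$ in the eigenspaces of $\mathbf S$ with $\mu<-1$ in order of decreasing $|\mu|$. Subtracting the components already known to lie in $\mathcal L$ leaves a vector $\mathbf z'\in\mathcal D$ with $\mu^{-k}\mathbf S^k\mathbf z'\to\mathbf z_\mu$. For any real $\tau$, we have $\tau\mu^{-k}\in[0,1]$ for all large $k$ of one parity. For those $k$, convexity gives $\tau\mu^{-k}\mathbf S^k\mathbf z'\in\mathcal D$. Hence $\tau\mathbf z_\mu\in\mathcal D$, which proves (13).

We next show that the vectors $\eta_v(\mathbf r^*)$, $v>0$, almost surely span $\mathbb C^N$ over $\mathbb R$. As $r\to\infty$, the difference $m-\eta_v(r)$ is asymptotic to a positive constant times $e^{-4ar/v}$. The functions $\eta_v$ with distinct $v$ are thus linearly independent. Fix $2N$ of them and evaluate them at the $2N$ real components of a vector. The resulting determinant is a real-analytic function of the vector and is not identically zero, so its zero set has measure zero.

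Suppose for a moment that $\mathbf y$ is standard Gaussian and independent of $\mathbf A$, and condition on the eigenvalue inequality in (11). The vector $\mathbf r^*$ is then unitarily invariant, since $\theta$ depends only on the eigenvalues. Its norm has a density, since it is a non-zero linear function of $\mathbf y$ given $\mathbf A$. Hence $\mathbf r^*$ avoids the zero set almost surely. The true law of $(\mathbf A,\mathbf y)$ is absolutely continuous with respect to the independent law, so the same conclusion holds for it.

Now $T_{v,\kappa}(\mathbf r^*)-\mathbf r^*=(1+\kappa)\mathbf W\eta_v(\mathbf r^*)\in\mathcal D$ for every $v$. Since $\mathbf W$ is invertible on $U$, Eq. (13) yields $U\subset\mathcal L$. Thus $\mathbf r^*+U\subset\mathcal S$. For $\mathbf z\in U$, letting $\kappa'\downarrow0$ in $T_{\infty,\kappa'}(\mathbf r^*+\mathbf z/\kappa')$ shows that $\mathbf b-\mathbf W\mathbf z\in\mathcal S$. Hence $\mathbf b+U\subset\mathcal S$, and (10) follows.

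The minimum-residual detector errs only if $\mathbf x$ is absent from its list or ML detection errs. The first probability decreases to the left-hand side of (10) as $T\to\infty$. ML detection has diversity order $M$ and minimizes the vector error probability. This proves the last assertion. $\square$

For $L\in\{2,4\}$ we have $k_0=\lfloor N/2\rfloor$, and the dimensions in Theorem 1 satisfy the assumption of Theorem 2. Indeed, $(M-k_0)(N-k_0)$ is at least $3N/2$ if $M<N$, and at least $2M$ if $M\ge N$. We obtain the following dichotomy.

**Corollary 1:** Consider 4-QAM or 16-QAM with $N\ge8$ and $M\ge N/2+3$. The best diversity order of $\bar\alpha$-admissible detectors is $\max\{M-N+1,0\}$ for $\bar\alpha<1/2$, and $M$ for $\bar\alpha>1/2$.

**Remark 2:** Theorem 2 gives no bound on $T(\sigma)$. Its purpose is to show that the constraint in Theorem 1 cannot be relaxed past $1/2$, and the schedule is not a practical detector. We do not settle the case $\bar\alpha=1/2$, or the lower bound for $N\le7$.

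## 5. Vector Variance Parameters

Another remedy for finite-size effects is to assign a separate variance to each symbol [1], [5, Sect. 3.1]. Start from $\mathbf u_0=\mathbf 0$ and $\nu_{0,j}=1$. For symbol $i$, let $\boldsymbol\Lambda$ be diagonal with $\Lambda_i=0$ and $\Lambda_j=\sigma^2/\nu_{t,j}$ for $j\neq i$. Module A computes the cavity mean and variance

$$r_{t,i}=[(\mathbf B+\boldsymbol\Lambda)^{-1}(\mathbf A^H\mathbf y+\boldsymbol\Lambda\mathbf u_t)]_i,\qquad v_{t,i}=\sigma^2[(\mathbf B+\boldsymbol\Lambda)^{-1}]_{ii}.\tag{14}$$

We allow module B to use any corrected variance $v\in(0,\chi v_{t,i}]$, where $\chi\ge1$ is fixed. It computes $\tilde u$ from (4), with $\alpha$ equal to the average of $\eta_v'$ over the two real components of $r_{t,i}$, and sets $\tilde\nu=v\alpha/(1-\alpha)$. With a damping factor $\phi\in(0,1]$, the feedback is

$$\frac1{\nu_{t+1,i}}=\frac\phi{\tilde\nu}+\frac{1-\phi}{\nu_{t,i}},\qquad\frac{u_{t+1,i}}{\nu_{t+1,i}}=\frac{\phi\tilde u}{\tilde\nu}+\frac{(1-\phi)u_{t,i}}{\nu_{t,i}}.\tag{15}$$

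**Theorem 3:** Suppose that $L\ge4$. There is $N_0=N_0(L,\chi,\phi)$ with the following property. For $N\ge N_0$ and $M\ge N-1$, there is $c>0$ such that, for all small $\sigma$,

$$\Pr\big(Q(\mathbf r_t)\ne\mathbf x\text{ for every such run and every }t\big)\ge c\sigma^{2(M-N+1)}.$$

*Proof:* Let $n_j=(-1)^j$, $\mathbf P=\mathbf I-\mathbf n\mathbf n^T/N$, and $\mathbf x^\circ=a\mathbf s+2a\mathbf n$. Then $\mathbf x^\circ$ is a valid signal vector, and $\|\mathbf P\mathbf x^\circ-a\mathbf s\|_\infty\le\sqrt2a/N$. We work on the event (8). Here $o(1)$ denotes a term that vanishes as $\epsilon,\sigma\to0$ for fixed $N$, uniformly in the variance messages.

Put $\mathbf q=\mathbf u_t-\tilde{\mathbf x}$. By (14), $r_{t,i}-\tilde x_i$ is the $i$th element of the solution to $(\mathbf B+\boldsymbol\Lambda)\mathbf z=\boldsymbol\Lambda\mathbf q$. Expanding both determinants in Cramer's rule by multilinearity in the rows gives a convex combination, as for weighted least squares [17]:

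$$r_{t,i}-\tilde x_i=-\sum_{S\ni i}\omega_S[\mathbf B_{SS}^{-1}\mathbf B_{SS^c}\mathbf q_{S^c}]_i,\qquad\omega_S\propto\det\mathbf B_{SS}\prod_{j\notin S}\Lambda_j.\tag{16}$$

The term with $S=\{1,\dots,N\}$ is zero. For a proper subset $S$, direct calculation at $\mathbf B=\mathbf P$ and continuity give $\det\mathbf B_{SS}=1-|S|/N+o(1)$ and

$$-[\mathbf B_{SS}^{-1}\mathbf B_{SS^c}\mathbf q_{S^c}]_i=\frac{n_i}{|S^c|}\sum_{j\notin S}n_jq_j+o(1)\|\mathbf q\|_\infty.$$

Therefore

$$\|\mathbf r_t-\tilde{\mathbf x}\|_\infty\le2\|\mathbf u_t-\tilde{\mathbf x}\|_\infty.\tag{17}$$

At $t=0$, sets of equal size have equal weights up to a factor $1+o(1)$. Averaging over them and using $\mathbf n^T\mathbf P\mathbf x^\circ=0$, we obtain

$$|r_{0,i}-\tilde x_i|\le\frac1{N-1}\Big|\sum_{j\ne i}n_j\tilde x_j\Big|+o(1)\le\frac{2a}{N-1}+o(1).\tag{18}$$

The variance $v_{t,i}$ is the least error variance of a linear unbiased estimator of $x_i$ in the postulated Gaussian model. If all $\nu_{t,j}\le1$, comparison with the matched filter gives

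$$v_{t,i}\le\frac{\sigma^2}{B_{ii}}+\sum_{j\ne i}\frac{|B_{ij}|^2}{B_{ii}^2}=\frac1{N-1}+o(1)\le\frac2N.\tag{19}$$

We now prove by induction that $\|\mathbf r_t-a\mathbf s\|_\infty\le a/2$ and all $\nu_{t,j}\le1$. Take $N_0$ large and then $\epsilon$ small, so that $\|\tilde{\mathbf x}-a\mathbf s\|_\infty\le a/12$. The case $t=0$ follows from (18).

Assume the claim up to iteration $t$. For $|r-a|\le a/2$, every level other than $a$ has posterior probability at most $e^{-2a^2/v}$. Hence $\eta_v(r)\to a$ and $\eta_v'(r)\to0$ uniformly as $v\to0$. By (19), module B uses $v\le2\chi/N$. For large $N_0$, all its outputs so far therefore satisfy

$$|\tilde u-a(1+\mathrm i)|\le a/16,\qquad0<\tilde\nu\le\phi/32.$$

Equation (15) gives $\nu_{t+1,i}\le1/32$. It also expresses $u_{t+1,i}$ as a convex combination of these outputs and the initial value zero, whose weight is at most $\nu_{t+1,i}$. Thus $\|\mathbf u_{t+1}-a\mathbf s\|_\infty\le a/8$. By (17),

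$$\|\mathbf r_{t+1}-a\mathbf s\|_\infty\le\frac a4+3\|\tilde{\mathbf x}-a\mathbf s\|_\infty\le\frac a2.$$

This completes the induction. Every candidate equals $a\mathbf s\ne\mathbf x^\circ$, and Lemma 2 gives the probability bound. $\square$

**Remark 3:** Theorem 3 concerns one variance per complex symbol. It does not cover separate variances for the real and imaginary parts, as in the real-valued implementations of [1], [8], or clipping of the posterior variances.

## References

[1] J. Céspedes, P.M. Olmos, M. Sánchez-Fernández, and F. Perez-Cruz, "Expectation propagation detection for high-order high-dimensional MIMO systems," *IEEE Trans. Commun.*, vol.62, no.8, pp.2840–2849, 2014.

[2] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol.5, pp.2020–2033, 2017.

[3] S. Rangan, P. Schniter, and A.K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol.65, no.10, pp.6664–6684, 2019.

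[4] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol.66, no.1, pp.368–386, 2020.

[5] Y. Oba and K. Takeuchi, "Finite-size correction of expectation-propagation detection," *IEICE Trans. Fundamentals*, DOI: 10.1587/transfun.2021EAL2048.

[6] G. Yao, H. Chen, and J. Hu, "An improved expectation propagation based detection scheme for MIMO systems," *IEEE Trans. Commun.*, vol.69, no.4, pp.2163–2175, 2021.

[7] U.S. Kamilov, S. Rangan, A.K. Fletcher, and M. Unser, "Approximate message passing with consistent parameter estimation and applications to sparse learning," *IEEE Trans. Inf. Theory*, vol.60, no.5, pp.2969–2985, 2014.

[8] H. Chen, G. Yao, and J. Hu, "Modified EP MIMO detection algorithm with deep learning parameters selection," arXiv:2010.09183, 2020.

[9] T. Richardson, "Error floors of LDPC codes," *Proc. 41st Allerton Conf. Commun. Control Comput.*, 2003.

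[10] A.H. Mehana and A. Nosratinia, "Diversity of MMSE MIMO receivers," *IEEE Trans. Inf. Theory*, vol.58, no.11, 2012.

[11] Y. Jiang, M.K. Varanasi, and J. Li, "Performance analysis of ZF and MMSE equalizers for MIMO systems: An in-depth study of the high SNR regime," *IEEE Trans. Inf. Theory*, vol.57, no.4, 2011.

[12] C. Cademartori and C. Rush, "A non-asymptotic analysis of generalized approximate message passing algorithms with right rotationally invariant designs," arXiv:2302.00088, 2023.

[13] L. Liu, S. Huang, and B.M. Kurkoski, "Memory AMP," *IEEE Trans. Inf. Theory*, vol.68, no.12, 2022.

[14] A.K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, "Expectation consistent approximate inference: Generalizations and convergence," arXiv:1602.07795, 2016.

[15] L. Zheng and D.N.C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol.49, no.5, pp.1073–1096, 2003.

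[16] M.E. Evans and D.N.P. Murthy, "Controllability of discrete-time systems with positive controls," *IEEE Trans. Autom. Control*, vol.22, no.6, 1977.

[17] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol.139, 1990.
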